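# A Short Proof of Universality for Hierarchical Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Steinwart, Thomann, and Schmid that hierarchical Gaussian kernels of every depth are universal. Up to one positive factor, the reproducing kernel Hilbert space of such a kernel contains the exponential of every function in the space of its inner kernel, and these exponentials span an algebra. The argument needs no Taylor expansion of the kernel, no tensor products, no separability, and no duality with measures.

## 1 Introduction

Consistency results for support vector machines require a kernel whose function space is rich enough, and the usual way to guarantee this is to show that the space is dense in the continuous functions. Kernels with this property are called universal. Steinwart, Thomann, and Schmid [12] built layered kernels by alternating weighted sums with Gaussians, and their main result, [12, Theorem 3.1], states that these kernels are universal for every depth and all positive weights.

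The essential difficulty is that the Gaussian in the top layer acts on a Hilbert space that is in general infinite-dimensional. In finite dimensions, Steinwart [10] proved universality by expanding the kernel into monomials and applying the Stone–Weierstraß theorem. Christmann and Steinwart [2] carried this expansion over to $\ell_2$, and thus to separable Hilbert spaces. The proof in [12] cites their result and combines it with a theorem on tensor products of universal kernels. Later, Guella [4] treated arbitrary Hilbert spaces, again by the Stone–Weierstraß theorem, and Seto [8] obtained the required algebra from a Fock space. Closest to our argument is the work of Ziegel, Ginsbourger, and Dümbgen [13, Theorem 3.1], who integrate the identity (4) below against a signed measure and conclude by a uniqueness theorem for moment generating functions on separable Hilbert spaces. Finally, approximation by Gaussians on inner product spaces was studied earlier by Sandberg [6] in the setting of radial basis function networks.

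In this paper we use the same identity to write down a dense set of functions directly. Gaussians centered anywhere in the inner feature space belong to the space of the hierarchical kernel, even if the center is not the image of an input. After a common factor is removed, multiplying two of them amounts to adding their centers, so we obtain an algebra without expanding anything. Applying the Stone–Weierstraß theorem to exponentials is a classical device, see e.g. [3], and we claim no novelty for the individual ingredients. Our contribution is the short proof that results from combining them.

Section 2 fixes the definitions, and Section 3 contains the proof and a comparison with the earlier ones. The three textbook facts we use are proved, in the form needed, in the appendix.

## 2 Hierarchical Gaussian Kernels

All spaces are real. A function $k:X\times X\to\mathbb R$ is a *kernel* if $k(x,x')=\langle\Psi(x),\Psi(x')\rangle$ for some map $\Psi$ from $X$ into a Hilbert space, called a *feature map*. One such map is the *canonical* feature map $x\mapsto k(x,\cdot)$ into the reproducing kernel Hilbert space (RKHS) of $k$. For a continuous kernel on a compact metric space $X$, the RKHS is a subspace of $C(X)$, and the kernel is *universal* if this subspace is $\|\cdot\|_\infty$-dense.

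We use the following standard facts.

- **(F1)** On every Hilbert space, $(u,u')\mapsto e^{-\|u-u'\|^2}$ is a kernel [7]. This is already needed to know that (2) below defines a kernel.
- **(F2)** If $\Psi:X\to H_0$ is any feature map of a kernel and $v\in H_0$, then $x\mapsto\langle v,\Psi(x)\rangle$ belongs to the RKHS of that kernel [11, Theorem 4.21].
- **(F3)** If $X$ is a compact metric space, then every subalgebra of $C(X)$ that contains the constants and separates points is dense. This is the Stone–Weierstraß theorem [5, Theorem 7.32].

Let us now recall the construction from [12]. For $X\subset\mathbb R^d$ and $I\subset\{1,\dots,d\}$, write $x_I:=(x_i)_{i\in I}$ and $X_I:=\{x_I:x\in X\}$. Given non-empty index sets $I_1,\dots,I_l$ with union $I$, weights $w_1,\dots,w_l>0$, and kernels $k_i$ on $X_{I_i}$, the *inner kernel* is

$$
k(x,x'):=\sum_{i=1}^l w_i^2\,k_i(x_{I_i},x'_{I_i}),\qquad x,x'\in X_I. \tag{1}
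$$

Let $H$ be its RKHS and $\Phi:X_I\to H$ its canonical feature map. For $\gamma>0$, put

$$
k_{\gamma,X_I,H}(x,x'):=\exp\bigl(-\gamma^{-2}\|\Phi(x)-\Phi(x')\|_H^2\bigr),\qquad x,x'\in X_I. \tag{2}
$$

**Definition 2.1.** The kernel (2) is a *hierarchical Gaussian kernel* with index set $I$ and

1. depth $1$, if each $k_i$ is the linear kernel $k_i(z,z')=\langle z,z'\rangle$;
2. depth $m>1$, if each $k_i$ is a hierarchical Gaussian kernel with index set $I_i$ and depth $m-1$.

Note that the index sets may overlap, and that the width, the weights, and the number of summands may change from node to node.

## 3 Mathematical Analysis

The following result is [12, Theorem 3.1].

**Theorem 3.1.** *Let $X\subset\mathbb R^d$ be compact, and let $K:=k_{\gamma,X_I,H}$ be a hierarchical Gaussian kernel of any depth with $I=\{1,\dots,d\}$. Then $K$ is universal.*

**Proof of Theorem 3.1:**

*Step 1: $\Phi$ is continuous and injective on $X_I$.* We show this for all index sets $I$ by induction on the depth. By (1),

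$$
\|\Phi(x)-\Phi(x')\|_H^2=k(x,x)-2k(x,x')+k(x',x')=\sum_{i=1}^l w_i^2\,\rho_i(x_{I_i},x'_{I_i}), \tag{3}
$$

where $\rho_i(z,z')=\|z-z'\|_2^2$ at depth $1$, and $\rho_i=2-2k_i$ at larger depths. Each $\rho_i$ is continuous, non-negative, and zero exactly on the diagonal. This is clear in the first case, and in the second it follows from (2) and the induction hypothesis for $k_i$. Since the $I_i$ cover $I$ and the weights are positive, the sum in (3) has the same three properties. This proves the claim. In particular, $K$ is continuous.

*Step 2: The RKHS of $K$ contains weighted exponentials.* Put $\varphi:=\Phi/\gamma$ and define continuous functions on $X$ by

$$
g(x):=e^{-\|\varphi(x)\|^2},\qquad e_u(x):=e^{2\langle u,\varphi(x)\rangle},\qquad u\in H.
$$

By (F1), the Gaussian kernel on the whole of $H$ has a feature map $\Psi$, and then $\Psi\circ\varphi$ is a feature map of $K$. For every $u\in H$ we have

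$$
\bigl\langle\Psi(u),\Psi(\varphi(x))\bigr\rangle=e^{-\|u-\varphi(x)\|^2}=e^{-\|u\|^2}\,g(x)\,e_u(x). \tag{4}
$$

Hence (F2) shows that the RKHS of $K$ contains $ga$ for all $a\in\mathcal A:=\operatorname{span}\{e_u:u\in H\}$.

*Step 3: These functions are dense.* Since $e_ue_v=e_{u+v}$ and $e_0=1$, the space $\mathcal A$ is an algebra containing the constants. It separates points: for $x\ne x'$, the vector $u:=\varphi(x)-\varphi(x')$ is non-zero by Step 1, so $e_u(x)/e_u(x')=e^{2\|u\|^2}>1$. Given $f\in C(X)$ and $\varepsilon>0$, (F3) thus yields an $a\in\mathcal A$ with $\|f/g-a\|_\infty\le\varepsilon$. As $0<g\le1$, we obtain $\|f-ga\|_\infty\le\varepsilon$. $\square$

The decisive point is that $u$ in (4) ranges over all of $H$. The sections $K(x',\cdot)$ only provide the centers $u\in\varphi(X)$, which are in general not closed under addition, and (F2) supplies the missing ones. To illustrate this, consider a depth $m>1$. Then $\|\Phi(x)\|^2=\sum_i w_i^2$, so $g$ is constant, and the reproducing property gives $e_u(x)=e^{2u(x)/\gamma}$. In this case Step 2 simply says that *the RKHS of $K$ contains $e^h$ for every $h\in H$.*

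Steps 2 and 3 apply to every continuous injective map from a compact metric space into a Hilbert space. They therefore also prove the statement on Gaussian kernels that [12] imports from [2, Theorem 2.2].

Conversely, Step 1 could be combined with any earlier proof of that statement, which would already remove the tensor products from [12]. A fair comparison has to include these shortened routes as well. The table lists what each route needs besides basic facts on kernels and the continuity and injectivity of $\Phi$.

| Route | Ingredients |
|---|---|
| Via [2] | Separability, passage to $\ell_2$, Taylor expansion in infinitely many variables, Stone–Weierstraß |
| Original proof [12] | All of the above, a product formula, completed tensor products, a second use of Stone–Weierstraß |
| Via [8] | Tensor powers of $H$, a Fock space and its pull-back to $X$, Stone–Weierstraß |
| Via [13] | Identity (4), separability, the Hahn–Banach and Riesz representation theorems, uniqueness for moment generating functions on $\mathbb R^n$, a limit along finite-dimensional projections |
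| This paper | Identity (4), $e_ue_v=e_{u+v}$, Stone–Weierstraß |

We cite [4] and [6] for their results and have not compared their proofs in detail. Finally, note that even the Stone–Weierstraß theorem is only a convenience here, since Lemma A.3 replaces it by a weighted average and a geometric series.

## A Appendix

The proof in Section 3 is complete as it stands. The lemmas below only serve to show how little work is contained in (F1)–(F3). The first two proofs are the standard ones, and the third uses weighted averages in the manner of Shepard [9].

**Lemma A.1.** *Statement (F1) holds.*

**Proof of Lemma A.1:** Identify the span of given vectors $u_1,\dots,u_n$ isometrically with a Euclidean space, and let $\xi$ be a random vector in it with independent $N(0,2)$ coordinates. Then $\mathbb E\,e^{\mathrm i\langle\xi,u\rangle}=e^{-\|u\|^2}$ on this space, and so, for real $c_1,\dots,c_n$,

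$$
\sum_{r,s}c_rc_s\,e^{-\|u_r-u_s\|^2}=\mathbb E\,\Bigl|\sum_r c_r\,e^{\mathrm i\langle\xi,u_r\rangle}\Bigr|^2\ge0.
$$

By the Moore–Aronszajn theorem [1], a symmetric function with this positivity property is a kernel. $\square$

**Lemma A.2.** *Statement (F2) holds.*

**Proof of Lemma A.2:** Denote the kernel by $k$. The assignment $\Psi(x)\mapsto k(x,\cdot)$ preserves inner products, so it extends to a linear isometry $U$ from the closed span $S$ of $\Psi(X)$ into the RKHS. If $v'$ is the orthogonal projection of $v$ onto $S$, then

$$
(Uv')(x)=\langle Uv',U\Psi(x)\rangle=\langle v',\Psi(x)\rangle=\langle v,\Psi(x)\rangle,\qquad x\in X. \qquad\square
$$

**Lemma A.3.** *Let $X$ be a non-empty compact metric space and $\varphi$ a continuous injective map from $X$ into a Hilbert space $H$. Then the algebra $\mathcal A$ spanned by the functions $e_u=e^{2\langle u,\varphi(\cdot)\rangle}$, $u\in H$, is dense in $C(X)$.*

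**Proof of Lemma A.3:** Fix $f\in C(X)$ and $\varepsilon>0$, and write $\rho(x,x'):=\|\varphi(x)-\varphi(x')\|^2$. Since $\varphi$ is a homeomorphism onto the compact set $\varphi(X)$, there is a $\delta>0$ such that $\rho(x,x')\le2\delta$ implies $|f(x)-f(x')|\le\varepsilon$. By compactness there are also $x_1,\dots,x_N\in X$ with $\min_j\rho(x,x_j)\le\delta$ for all $x\in X$. For $t>0$, the functions

$$
q_j(x):=e^{-t\|\varphi(x_j)\|^2}\,e_{t\varphi(x_j)}(x)=e^{t\|\varphi(x)\|^2}\,e^{-t\rho(x,x_j)}
$$

belong to $\mathcal A$, and so do $q:=\sum_jq_j$ and $p:=\sum_jf(x_j)q_j$. If $\rho(x,x_j)>2\delta$, then comparing $q_j(x)$ with the largest summand of $q(x)$ gives $q_j(x)/q(x)\le e^{-t\delta}$. Consequently,

$$
\Bigl|f(x)-\frac{p(x)}{q(x)}\Bigr|\le\sum_{j=1}^N|f(x)-f(x_j)|\,\frac{q_j(x)}{q(x)}\le\varepsilon+2N\|f\|_\infty\,e^{-t\delta}.
$$

We fix $t$ so large that the right-hand side is at most $2\varepsilon$. With $M:=\max q$ we have $\|1-q/M\|_\infty<1$, because $q$ is positive and continuous. Hence the series

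$$
\frac pq=\frac1M\sum_{n=0}^\infty p\,\Bigl(1-\frac qM\Bigr)^n
$$

converges uniformly. Its partial sums lie in $\mathcal A$, and one of them is within $3\varepsilon$ of $f$. $\square$
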